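# A Hierarchy of Multi-Commodity Flow Formulations of the Sequential Ordering Problem, and a Limit to Compact Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sequential ordering problem* (SOP) asks for a cheapest Hamiltonian path that respects a partial order on the $n$ nodes. Letchford & Salazar-González found a polynomial-size *multi-commodity flow* (MCF) formulation that implies exponentially many inequalities, each derived from one chain of the order. We extend their theorem from chains to node sets of width at most $t$, using a formulation of size $n^{O(t)}$ that serves all such sets at once. For $t=1$ the formulation is equivalent to theirs, and we give complete (though redundant) linear descriptions of its projection and of the projection of their strongest formulation. For $t=2$ it dominates both, strictly on some instances, and implies every precedence-cycle-breaking inequality. Finally, we show that, for suitable partial orders, any linear formulation implying all of the classical predecessor inequalities has size $2^{n^{\Omega(1)}}$. This remains true if their right-hand side is lowered from 1 to any fixed positive constant.

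**Keywords:** sequential ordering, multi-commodity flows, metrics, extended formulations, polyhedral combinatorics.

## 1 Introduction

An instance of the *sequential ordering problem* (SOP) consists of a digraph $G=(V,A)$ with $V=\{1,\dots,n\}$, a cost for each arc, and a strict partial order $\prec$ on $V$ with least element $1$ and greatest element $n$. A Hamiltonian path from $1$ to $n$ is *feasible* if it visits $u$ before $v$ whenever $u\prec v$. One seeks a cheapest feasible path (Escudero [4]).

Our starting points are the following two papers.

- Balas, Fischetti & Pulleyblank [1] introduced the classical valid inequalities for the SOP. These include the *predecessor*, *successor* and *precedence-cycle-breaking* (PCB) inequalities.
- Letchford & Salazar-González [14] proposed four *multi-commodity flow* (MCF) formulations. Their main result is that the third, MCF3, implies two large families of inequalities derived from chains of $\prec$. These families account for some, but not all, of the PCB inequalities. They asked for the projections of MCF3 and of their strongest formulation, MCF4, to be characterised.

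We define a formulation MCF($t$) of size $n^{O(t)}$ for each integer $t\ge1$, and prove the following.

- The projection of MCF($t$) satisfies a metric inequality for every oriented semi-metric and every node set of width at most $t$ (Theorems 4 and 5). The main result of [14] is contained in the case $t=1$.
- The projections of MCF3 and MCF4 have explicit linear descriptions in terms of the ideals of $\prec$ (Theorem 3). We do not determine which of the inequalities define facets.
- MCF(2) dominates MCF4 and implies all PCB inequalities, which MCF4 does not (Theorem 6 and Proposition 2).
- MCF($t$) implies the predecessor inequalities for all sets of at most $t$ nodes. For large $t$, and $n$ at least a fixed power of $t$, there are instances on which every linear formulation with this property has size $n^{\Omega(\sqrt{t/\log t})}$ (Theorem 7). Hence no polynomial-size formulation implies all predecessor inequalities on all instances.

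Section 2 reviews earlier work. Section 3 introduces the hierarchy and treats its first level, and Section 4 treats general levels. The lower bound is proved in Section 5. Section 6 deals with vehicle capacities, and Section 7 lists some open questions.

Our notation is as follows. We put $V_0=V\setminus\{1,n\}$, $\pi(i)=\{v:v\prec i\}$ and $\sigma(i)=\{v:i\prec v\}$, and we extend $\pi$ and $\sigma$ to sets by taking unions. We write $X\prec Y$ if $u\prec v$ for all $u\in X$ and $v\in Y$. The *width* of $W\subseteq V$ is the largest number of pairwise incomparable nodes in $W$. An *ideal* is a set $I$ with $\pi(I)\subseteq I$.

The set $B^-$ consists of the pairs $(p,q)$ with $p\prec q$ and no node strictly between them. The family of dipaths from $1$ to $n$ in $(V,B^-)$ is called $\mathcal D$; their node sets are the maximal chains. As usual, we assume that an arc $(i,j)$ has been deleted from $A$ if $j\prec i$, or if $i\prec v\prec j$ for some $v$. The arcs from $S$ to $T$ form the set $A(S,T)$. The arcs leaving and entering $S$ form $\delta^+(S)$ and $\delta^-(S)$, and $x(A')$ means $\sum_{a\in A'}x_a$.

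The *projection* of a formulation is the projection of its continuous relaxation onto the arc variables $x$. The formulation *implies* an inequality if its projection satisfies it.

## 2 Literature Review

We cover valid inequalities in Subsection 2.1 and flow formulations in Subsection 2.2. Subsection 2.3 states two tools for proving lower bounds.

### 2.1 Valid inequalities for the SOP

The incidence vector $x$ of a feasible path satisfies the degree equations
$$x(\delta^+(i))=1\quad(i\ne n),\qquad x(\delta^-(i))=1\quad(i\ne1).\tag{1}$$
We need three families from [1], stated here for paths.

- The *$(\pi,\sigma)$ inequalities*. For non-empty sets $X\prec Y$, with $R=\pi(X)\cup\sigma(Y)$ and $X\subseteq S\subseteq V\setminus Y$:
$$x\big(A(S\setminus R,\;V\setminus(S\cup R))\big)\ge1.\tag{2}$$
- The *predecessor inequalities*, which are the case $X=S$, $Y=\{n\}$. For non-empty $S\subseteq V_0$:
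$$x\big(A(S\setminus\pi(S),\;V\setminus(S\cup\pi(S)))\big)\ge1.\tag{3}$$
The *successor inequalities* are their mirror images.
- The *PCB inequalities*. Let $k\geq 2$, and let $S_1,\dots,S_k\subseteq V_0$ be disjoint sets such that, for each $r$, some node of $S_r$ precedes some node of $S_{r+1}$ (indices modulo $k$). Then
$$\sum_{r=1}^k x(\delta^+(S_r))\ge k+1.\tag{4}$$

The inequalities (2) with $|X|=|Y|=1$ can be separated in polynomial time [1]. No polynomial-time separation algorithm for (4) was known to the authors of [14].

### 2.2 Flow formulations

Besides $x$, the formulation MCF3 of [14] has a non-negative unit flow $f^{pq}$ from $p$ to $q$ for each $(p,q)\in B^-$. The variable $f^{pq}_{ij}$ is fixed to zero if $i\in\pi(p)\cup\sigma(q)\cup\{q\}$ or $j\in\pi(p)\cup\sigma(q)\cup\{p\}$. The flows are linked by
$$\sum_{b\in D}f^b_a=x_a\qquad(D\in\mathcal D,\ a\in A).\tag{5}$$
MCF4 adds the following equation for each incomparable pair $i,j$, where $D_{1v}$ is any dipath from $1$ to $v$ in $(V,B^-)$:
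$$\sum_{b\in D_{1j}}f^b(\delta^+(i))+\sum_{b\in D_{1i}}f^b(\delta^+(j))=1.\tag{6}$$

An *oriented semi-metric* is a vector $\mu\in\mathbb R_+^{V\times V}$ with $\mu_{ii}=0$ and $\mu_{ij}\le\mu_{ik}+\mu_{kj}$ for all $i,j,k$. An ordered partition $S_1,\dots,S_k$ of $V$ defines the *multicut* semi-metric, in which $\mu_{ij}=1$ if the part containing $i$ comes before the part containing $j$, and $\mu_{ij}=0$ otherwise. Theorem 8 of [14] states that MCF3 implies the *oriented multicut* (OM) inequalities
$$\sum_{a\in A}\mu_ax_a\ge\sum_{b\in D}\mu_b\qquad(D\in\mathcal D,\ \mu\text{ a multicut}).\tag{7}$$
The proof there applies to any oriented semi-metric.

Theorem 9 of [14] adds the *generalised strengthened dicut* (GSD) inequalities. Take $S\subseteq V_0$ and a dipath in $(V,B^-)$ with $k\ge1$ arcs leaving $S$. Let $p$ be the tail of the first such arc and $q$ the head of the last. The GSD inequality is (2) with $R=\pi(p)\cup\sigma(q)$ and right-hand side $k$.

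Other strong models use variables that record which of two nodes comes first (Gouveia & Pesneau [9]; Sherali, Sarin & Tsai [18]). Gouveia *et al.* [10] combine such variables with flows along disjoint subpaths joining a few named nodes. For orders of bounded width, the SOP can be solved by dynamic programming over ideals (see [2]), and this yields an extended formulation in the manner of [15]. Our hierarchy multiplies flow variables together, following the idea of Sherali & Adams [17]. What it adds is that, for fixed $t$, one polynomial-size system captures the dynamic programs of all the exponentially many node sets of width at most $t$.

### 2.3 Ranks and degrees

The *non-negative rank* of a matrix is the least number of non-negative rank-one matrices that sum to it.

**Theorem 1 (Yannakakis [19]).** *Suppose that a linear system has $r$ inequalities and any number of equations, and that its projection onto $x$ contains the points $x^\alpha$ and satisfies the inequalities $c^\beta x\ge c_0^\beta$. Then the matrix with entries $c^\beta x^\alpha-c_0^\beta$ has non-negative rank at most $r+1$.*

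(This form follows from the Farkas lemma: each slack is a non-negative combination of the $r$ slacks of the system and the constant 1.)

A *$d$-conjunction* is the indicator function of a prescribed assignment to at most $d$ binary variables, which it is said to *read*. For $F:\{0,1\}^N\to\mathbb R_+$, let $\deg_+(F)$ be the least $d\geq 1$ such that $F$ is a non-negative combination of $d$-conjunctions. Let $\deg(F)$ be the degree of $F$ as a multilinear polynomial.

**Theorem 2 (Kothari, Meka & Raghavendra [13, Theorem 1.7]).** *There are constants $c_1,c_2>0$ and functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $F:\{0,1\}^N\to\mathbb R_+$ has mean 1 and $b\ge c_2\log_2N$, then the matrix with entries $F(g_b(\alpha_1,\beta_1),\dots,g_b(\alpha_N,\beta_N))$ has non-negative rank at least*
$$2^{\,c_1b\,(\deg_+(F+1/N)-8\deg(F))}.$$

The travelling salesman polytope is known to need exponentially large formulations [5, 16]. That fact does not tell us whether a given family of inequalities has a compact formulation. The subtour elimination inequalities, for example, do have one.

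## 3 A Hierarchy of MCF Formulations of the SOP

This section defines MCF($t$) and relates its first level to MCF3 and MCF4.

### 3.1 The formulation

For an arc $a=(i,j)$, define
$$\mathrm{pre}(a)=\pi(i)\cup\pi(j)\cup\{i\},\qquad \mathrm{post}(a)=\sigma(i)\cup\sigma(j)\cup\{j\}.$$
While a feasible path traverses $a$, every node of $\mathrm{pre}(a)$ has been visited and no node of $\mathrm{post}(a)$ has. The first set is closed under predecessors and contains $1$. The second is closed under successors and contains $n$. They are disjoint, owing to the arcs that were deleted.

For each $a\in A$ and each $U\subseteq V$ with $|U|\le t$, we introduce a variable $z^U_a$. It is meant to equal 1 if $a$ is traversed at a time when all of $U$ has been visited, and 0 otherwise. We identify $z_a^\emptyset$ with $x_a$, and write $z^v$ for $z^{\{v\}}$.

Let $\varphi$ be a polynomial of degree at most $t$ in indeterminates $\xi_v$, $v\in V$. We obtain a linear form $[\varphi]_a$ by expanding $\varphi$ and replacing each monomial by $z^U_a$, where $U$ is the set of nodes occurring in the monomial. For $s=((p_1,q_1),\dots,(p_t,q_t))\in(B^-)^t$, put
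$$\varphi_s=\prod_{r=1}^t(\xi_{p_r}-\xi_{q_r}),\qquad f^s_a=[\varphi_s]_a.$$
For a feasible path, $f_a^s$ equals 1 if $a$ is traversed with all $t$ commodities of $s$ on board, and 0 otherwise.

The formulation MCF($t$) consists of (1), the condition that $x$ is binary, and the constraints
$$z^U_a=z^{U\setminus\{v\}}_a\qquad(a\in A,\ v\in U\cap\mathrm{pre}(a)),\tag{8}$$
$$z^U_a=0\qquad(a\in A,\ U\cap\mathrm{post}(a)\ne\emptyset),\tag{9}$$
$$z^U(\delta^+(j))=z^{U\setminus\{j\}}(\delta^-(j))\qquad(j\in V_0),\tag{10}$$
$$f^s_a\ge0\qquad(a\in A,\ s\in(B^-)^t),\tag{11}$$
where $U$ ranges over the sets of at most $t$ nodes. The intended values satisfy all of these. For fixed $t$ there are $O(|A|n^t)$ variables and $O(|A||B^-|^t)$ constraints.

We use (8)–(10) through two rules, each of which can be checked monomial by monomial.

- **Rule 1.** In a product inside $[\,\cdot\,]_a$, a factor $\xi_v$ may be replaced by 1 if $v\in\mathrm{pre}(a)$, and by 0 if $v\in\mathrm{post}(a)$.
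- **Rule 2.** For $j\in V_0$, we have $[\varphi](\delta^+(j))=[\varphi|_{\xi_j=1}](\delta^-(j))$.

Summing (11) as $(p_t,q_t)$ runs along a dipath in $\mathcal D$ turns the last factor into $\xi_1-\xi_n$, which Rule 1 replaces by 1. So MCF($t$) implies the constraints of MCF($t-1$), and also $x\ge0$.

### 3.2 The projections of MCF3 and MCF4

For distinct $u,v\in V_0$, define $y_{uv}=z^u(\delta^-(v))$. For a feasible path this indicates that $u$ comes before $v$. If $u\prec v$, then (1), (8) and (9) give $y_{uv}=1$ and $y_{vu}=0$.

**Lemma 1.** *The substitution $f^{pq}=z^p-z^q$ identifies the relaxation of MCF(1) with that of MCF3. Under it, MCF4 is obtained by adding*
$$y_{uv}+y_{vu}=1\qquad(u,v\in V_0,\ u\ne v).\tag{12}$$

**Proof.** Let $t=1$. Then (8) and (9) give $z^1=x$ and $z^n=0$. Given (1), (8) and (9), the equations (10) say that, for each $v\in V_0$, the net outflow of $z^v$ is $1$ at $v$, $-1$ at $n$, and $0$ elsewhere. The variables fixed to zero in MCF3 are precisely the $f^{pq}_a$ with $p\in\mathrm{post}(a)$ or $q\in\mathrm{pre}(a)$. Hence a solution of MCF(1) yields unit flows $f^{pq}$ with the required zeros, and (5) holds by telescoping.

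Conversely, take a solution of MCF3, and let $z^v$ be the sum of the $f^b$ along a dipath from $v$ to $n$ in $(V,B^-)$. By (5), this sum equals $x-\sum_{b\in D_{1v}}f^b$, so it does not depend on the dipath. Therefore $f^{pq}=z^p-z^q$, and $z^v$ has the required net outflows. If $v\in\mathrm{post}(a)$, then all tails on the dipath from $v$ to $n$ lie in $\mathrm{post}(a)$, so $z^v_a=0$. If $v\in\mathrm{pre}(a)$, then all heads on $D_{1v}$ lie in $\mathrm{pre}(a)$, so $z^v_a=x_a$.

Finally, the left-hand side of (6) equals $(1-y_{ji})+(1-y_{ij})$, and (12) is automatic for comparable nodes. $\square$

Let $\mathcal I(a)$ be the family of ideals that contain $\mathrm{pre}(a)$ and avoid $\mathrm{post}(a)$. Take $\lambda\in\mathbb R^{V_0\times V}$, and a symmetric $\nu\in\mathbb R^{V\times V}$ that vanishes on the diagonal and outside $V_0\times V_0$. The associated *ideal inequality* is
$$\sum_{(i,j)\in A}\Big(\max_{I\in\mathcal I(i,j)}\sum_{v\in I\cap V_0}(\lambda_{vi}-\lambda_{vj}+\nu_{vj})\Big)x_{ij}\ \ge\ \sum_{v\in V_0}(\lambda_{vv}-\lambda_{vn})+\sum_{\{u,v\}\subseteq V_0}\nu_{uv}.\tag{13}$$

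**Theorem 3.** *The projection of MCF4 is completely described by (1), non-negativity and the inequalities (13). The projection of MCF3 is completely described by (1), non-negativity and the inequalities (13) with $\nu=0$.*

**Proof.** Fix $x\ge0$ satisfying (1), and use Lemma 1. For an arc $a$, the constraints (8), (9) and (11) say that $(z^v_a)_{v\in V}=x_a\eta$ for some $\eta\in[0,1]^V$ that is non-increasing along $\prec$, equals 1 on $\mathrm{pre}(a)$ and equals 0 on $\mathrm{post}(a)$. Such an $\eta$ is the average, over $\theta\in[0,1)$, of the incidence vectors of the sets $\{v:\eta_v>\theta\}$, and these sets belong to $\mathcal I(a)$. Conversely, every convex combination of incidence vectors of members of $\mathcal I(a)$ is such an $\eta$.

The remaining constraints are the net outflow equations and, for MCF4, the equations (12). As the vectors $\eta$ vary independently over the arcs, the vector of left-hand sides of these equations ranges over a polytope. The point $x$ lies in the projection if and only if this polytope contains the vector of right-hand sides, that is, if and only if no hyperplane separates the two.

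Give the multiplier $\lambda_{vj}$ to the equation for $z^v$ at node $j$, and the multiplier $\nu_{uv}$ to (12). The maximum of the combined left-hand side over the polytope is the left-hand side of (13). The combined right-hand side is the right-hand side of (13). $\square$

Letchford & Salazar-González singled out the asymmetric travelling salesman case, in which the nodes of $V_0$ are pairwise incomparable. There the maximum in (13) has a closed form. It is $0$ for an arc $(1,j)$, and $\sum_{v\in V_0}(\lambda_{vi}-\lambda_{vn})$ for an arc $(i,n)$. For any other arc $(i,j)$ it is
$$\lambda_{ii}-\lambda_{ij}+\nu_{ij}+\sum_{v\in V_0\setminus\{i,j\}}\max\{0,\ \lambda_{vi}-\lambda_{vj}+\nu_{vj}\}.$$

## 4 The Projection of MCF($t$)

We first prove a decomposition theorem, and then derive inequalities from it.

### 4.1 Decomposition into walks

For $W\subseteq V$, a *$W$-walk* is a directed walk in $G$ from $1$ to $n$ with two properties:

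- it visits each node of $W$ exactly once;
- whenever $u\prec v$ and at least one of $u,v$ lies in $W$, every visit to $u$ comes before every visit to $v$.

Other nodes may be skipped or repeated.

**Theorem 4.** *Let $(x,z)$ satisfy the relaxation of MCF($t$), and let $W\subseteq V$ have width at most $t$. Then there is a probability distribution on $W$-walks under which each arc $a$ is traversed at most $x_a$ times in expectation. Moreover, for each $v\in W$, the expected number of traversals of $a$ after the visit to $v$ is at most $z^v_a$, and the expected number before it is at most $x_a-z^v_a$.*

**Proof.** By Dilworth's theorem [3], $W$ is covered by $t$ chains, and hence by the nodes of dipaths $D_1,\dots,D_t\in\mathcal D$. These dipaths may overlap. Call the members $s=((p_r,q_r))_{r=1}^t$ of $D_1\times\dots\times D_t$ *states*. Telescoping and Rule 1 give, for each node $v$ on $D_r$,
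$$\sum_sf^s_a=x_a,\qquad\sum_{s:\,v\preceq p_r}f^s_a=z^v_a.\tag{14}$$

Say that $s$ *awaits* $j$ if $q_r=j$ for every $r$ such that $j$ is on $D_r$. Say that $s$ *has just left* $j$ if $p_r=j$ for every such $r$. (Both conditions are vacuous if $j$ is on none of the dipaths.) If $j\in V_0$ and $s$ awaits $j$, obtain $s^j$ by moving each such coordinate to the next arc of $D_r$. The map $s\mapsto s^j$ is a bijection from the states that await $j$ to those that have just left $j$.

*Step 1: states carrying flow.* Let $a=(i,j)$. We claim that
$$f^s_a>0\quad\Longrightarrow\quad p_r\notin\mathrm{post}(a)\ \text{ and }\ q_r\notin\mathrm{pre}(a)\ \text{ for all }r.\tag{15}$$
Otherwise $p_r$ and $q_r$ both lie in $\mathrm{post}(a)$ or both lie in $\mathrm{pre}(a)$, and Rule 1 makes the $r$th factor of $\varphi_s$ vanish.

Now suppose that $f^s_a>0$ and $j$ is on $D_r$. Since $p_r\notin\sigma(j)\cup\{j\}$, we have $q_r\preceq j$. Since $q_r\notin\pi(j)$, it follows that $q_r=j$. Thus $s$ awaits $j$. Symmetrically, $s$ has just left $i$.

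*Step 2: conservation.* If $j\in V_0$ and $s$ awaits $j$, then
$$f^s(\delta^-(j))=f^{s^j}(\delta^+(j)).\tag{16}$$
To see this, let $\psi$ be the product of those factors of $\varphi_s$ for which $j$ is not on $D_r$. Each remaining factor of $\varphi_s$ has the form $\xi_p-\xi_j$ with $p\prec j$. On arcs entering $j$, Rule 1 replaces it by 1. So the left-hand side of (16) is $[\psi](\delta^-(j))$.

Each remaining factor of $\varphi_{s^j}$ has the form $\xi_j-\xi_q$ with $j\prec q$. Rule 2 moves the sum to the arcs entering $j$ and turns this factor into $1-\xi_q$, which Rule 1 replaces by 1. The polynomial $\psi$ does not involve $\xi_j$, so the right-hand side of (16) is also $[\psi](\delta^-(j))$.

*Step 3: an auxiliary flow.* Build a network with a sink and with a node $(i,s)$ for each $i\ne n$ and each state $s$ that has just left $i$. Only one state has just left node 1, and the corresponding node is the source. Whenever $f^s_{ij}>0$, send $f^s_{ij}$ units from $(i,s)$ to $(j,s^j)$, or to the sink if $j=n$. Step 1 shows that this is well defined. By (16), (14) and (1), it is a unit flow from the source to the sink. It is therefore a convex combination of source–sink dipaths plus a non-negative circulation.

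Each of these dipaths defines a walk in $G$ from $1$ to $n$, with a state attached to each traversal of an arc. We choose a walk with probability equal to its weight in the combination. Then $a$ is traversed in state $s$ at most $f^s_a$ times in expectation.

*Step 4: the walks are $W$-walks.* Along such a walk, coordinate $r$ starts at the first arc of $D_r$. Whenever the walk enters a node of $D_r$, that node is the current $q_r$, and the coordinate advances unless the walk has ended. It changes at no other time, and the final state awaits $n$. So the walk visits each node of $D_r$ exactly once. While an arc is being traversed, a node $v$ of $D_r$ has been visited if and only if $v\preceq p_r$.

Let $v$ be on $D_r$. If $v\prec i$, then $v\in\mathrm{pre}(a)$ for every arc $a$ entering $i$. By (15) we cannot have $q_r\preceq v$, so $v$ has already been visited whenever the walk enters $i$. If $i\prec v$, then $v\in\mathrm{post}(a)$ for every arc $a$ leaving $i$. By (15) we cannot have $v\preceq p_r$, so $v$ is still unvisited whenever the walk leaves $i$.

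The walks are thus $W$-walks, and the three bounds follow from (14). $\square$

**Corollary 1.** *If $V$ has width at most $t$, then the projection of MCF($t$) is the convex hull of the feasible paths.*

**Proof.** The $V$-walks are the feasible paths. So any $x$ in the projection dominates a convex combination of feasible paths. Both vectors have coordinate sum $n-1$, so they are equal. $\square$

### 4.2 Metric inequalities of higher width

Let $\mu$ be an oriented semi-metric, and let $X\prec Y$ be non-empty subsets of a node set $W$. Given an ordering of $W$ consistent with $\prec$, consider the segment from the last node of $X$ to the first node of $Y$, and add up $\mu$ over its consecutive pairs. Let $\ell(\mu,W,X,Y)$ be the minimum of this sum over all such orderings. In particular, $\ell(\mu,W,\{1\},\{n\})$ is the optimal value of the SOP on $W$ with costs $\mu$.

**Theorem 5.** *Let $R=\pi(X)\cup\sigma(Y)$. If $W$ has width at most $t$, then MCF($t$) implies*
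$$\sum_{(i,j)\in A:\ i,j\notin R}\mu_{ij}x_{ij}\ \ge\ \ell(\mu,W,X,Y).\tag{17}$$

**Proof.** A $W$-walk visits $W$ in an order consistent with $\prec$. The part of it between the last node of $X$ and the first node of $Y$ avoids $R$. By the triangle inequality, this part has $\mu$-length at least $\ell(\mu,W,X,Y)$. Now take expectations in Theorem 4 and use $\mu\ge0$. $\square$

**Proposition 1.** *For $t=1$, the inequalities (17) include the OM and GSD inequalities. For general $t$, they include every inequality (2) in which $X$ has at most $t$ maximal nodes and $Y$ has at most $t$ minimal nodes. In particular, they include (3) whenever $|S|\le t$.*

**Proof.** For (7), let $W$ be the node set of $D$, with $X=\{1\}$ and $Y=\{n\}$. For a GSD inequality, let $W$ be the node set of the dipath, let $X=\{p\}$ and $Y=\{q\}$, and let $\mu$ be the multicut of $(S,V\setminus S)$.

For (2), use the same $\mu$. Replace $X$ by its maximal nodes and $Y$ by its minimal nodes, which leaves $R$ unchanged. Then $W=X\cup Y$ has width at most $t$, and $\ell(\mu,W,X,Y)=1$. $\square$

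### 4.3 The PCB inequalities

The nodes that define a PCB inequality can form a set of arbitrarily large width. Nevertheless, the second level is enough. The intermediate inequality (18) below is of the kind studied in [9, 10], and we claim no novelty for it.

**Theorem 6.** *The relaxation of MCF(2) satisfies (12), so its projection is contained in that of MCF4. Moreover, MCF(2) implies all PCB inequalities (4).*

**Proof.** Apply Theorem 4 with $W=\{u,v\}\subseteq V_0$, and consider the arcs entering $v$. The probability that $u$ comes before $v$ is at most $y_{uv}$, and the probability that it comes after $v$ is at most $1-y_{uv}$. So the first probability equals $y_{uv}$. Exchanging the roles of $u$ and $v$ gives (12).

Now suppose that $u\in S\subseteq V_0\setminus\{v\}$. A walk that visits $u$ before $v$ enters $S$ before $v$, and a walk that visits $u$ after $v$ enters $S$ after $v$. Hence
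$$(x-z^v)(\delta^-(S))\ge y_{uv},\qquad z^v(\delta^-(S))\ge1-y_{uv}.$$
Add the first inequality for $u$ to the second for any $u'\in S$, and write $e(S)=x(\delta^+(S))-1$. Since (1) gives $x(\delta^+(S))=x(\delta^-(S))$, we obtain
$$e(S)\ge y_{uv}-y_{u'v}\qquad(u,u'\in S,\ v\in V_0\setminus S).\tag{18}$$

Let $S_1,\dots,S_k$ be as in (4). Choose $p_r,q_r\in S_r$ with $p_r\prec q_{r+1}$, taking indices modulo $k$. For $2\le r<k$ we have $z^{p_r}\ge z^{q_{r+1}}$, and so (18) gives
$$e(S_r)\ge y_{p_rq_1}-y_{q_rq_1}\ge y_{q_{r+1}q_1}-y_{q_rq_1}.$$
Since $y_{p_kq_1}=y_{p_1q_2}=1$, (18) also gives
$$e(S_k)\ge1-y_{q_kq_1},\qquad e(S_1)\ge1-y_{q_1q_2}.$$
Adding these $k$ inequalities yields $\sum_re(S_r)\ge2-y_{q_2q_1}-y_{q_1q_2}=1$, which is (4). $\square$

By linear programming duality, one can therefore separate in polynomial time over a class of valid inequalities that contains all OM, GSD and PCB inequalities. We next show that MCF4 does not suffice for this.

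**Proposition 2.** *There is an instance with $n=13$ for which the projection of MCF4 violates a PCB inequality with $k=2$.*

**Proof.** Let $V_0$ consist of three *free* nodes and four *pairs* $P_1,Q_1,P_2,Q_2$, each pair having two nodes. The only precedences within $V_0$ are $P_1\prec Q_2$ and $P_2\prec Q_1$. All arcs are present, apart from those deleted in Section 1.

For $r\in\{1,2\}$ and $r'=3-r$, let $\mathcal R_r$ be the family of (infeasible) Hamiltonian paths
$$1,\ u,\ P_r,\ Q_r,\ u',\ P_{r'},\ Q_{r'},\ u'',\ n,$$
where $u,u',u''$ are the free nodes in any order and each pair is traversed in either order. The two families have the same average incidence vector $x$. For $S_r=P_r\cup Q_r$ we have $x(\delta^+(S_r))=1$, so $x$ violates (4).

For $v\in P_r\cup Q_{r'}$, let $z^v$ be the average over $\mathcal R_r$ of the incidence vector of the part of the path after $v$. For free $v$, take the average over $\mathcal R_1\cup\mathcal R_2$. Put $z^1=x$ and $z^n=0$. Every path in $\mathcal R_r$ respects all precedences that involve a node of $P_r\cup Q_{r'}$. It follows that $(x,z)$ satisfies the relaxation of MCF(1).

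Now make the following changes for $r=1,2$. They affect only the arcs inside pairs, on which $x_a=1/2$.

- On both arcs inside $P_r$, set $z^v_a=0$ for $v\in P_{r'}$, and $z_a^v=1/12$ for free $v$.
- On both arcs inside $Q_r$, set $z^v_a=1/2$ for $v\in Q_{r'}$, and $z^v_a=5/12$ for free $v$.

Each change adds a multiple of a 2-cycle to a flow, so (10) is preserved. No variable fixed by (8) or (9) is changed. The constraints (11) still hold, because the nodes $v\in Q_r$ have $z^v_a=0$ inside $P_r$, and the nodes $v\in P_r$ have $z^v_a=1/2$ inside $Q_r$. The resulting values of $y_{uv}$ are as follows.

| | $v$ free | $v\in P_1\cup P_2$ | $v\in Q_1\cup Q_2$ |
|---|---|---|---|
| $u$ free | $1/2$ | $1/3$ | $2/3$ |
| $u\in P_1\cup P_2$ | $2/3$ | $1/2$ | $1$ |
| $u\in Q_1\cup Q_2$ | $1/3$ | $0$ | $1/2$ |

Thus (12) holds, and Lemma 1 shows that $x$ lies in the projection of MCF4. $\square$

## 5 A Limit to Compact Formulations

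In view of Theorem 6, one might hope that a fixed level of the hierarchy implies all predecessor inequalities as well. In fact no linear formulation of polynomial size does so, even approximately.

**Theorem 7.** *For every $\varepsilon\in(0,1]$ there are constants $\gamma,K,t_0>0$ such that, for all integers $t\ge t_0$ and $n\ge t^K$, some SOP instance on $n$ nodes has the following property. Suppose that the projection of a linear system contains all feasible paths and satisfies*
$$x\big(A(S\setminus\pi(S),\;V\setminus(S\cup\pi(S)))\big)\ge\varepsilon\tag{19}$$
*for all non-empty $S\subseteq V_0$ with $|S|\le t$. Then the system has at least $n^{\gamma\sqrt{t/\log t}}$ inequalities.*

Taking $t=\lfloor n^{1/K}\rfloor$ gives the bound $2^{n^{\Omega(1)}}$ for the whole family (3). Reversing all arcs and precedences gives the same bound for the successor inequalities. By Proposition 1, Theorem 7 also shows that any formulation implying the inequalities of Theorem 5 must have a size whose exponent grows with $t$.

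The proof encodes in (3) the principle that every finite acyclic digraph has a sink. Göös *et al.* [7] showed that low-degree Sherali–Adams proofs of a version of this principle need huge coefficients. Lemma 2 below is in the same spirit, but we prove it directly for the encoding that we need. The idea of playing a quadratic number of pairs against a linear slack is taken from Rothvoss [16] and Göös, Jain & Watson [8].

### 5.1 A degree bound

Let $m\ge1$ and $w=2^m$. Define an acyclic digraph $\Gamma$ with layers $0,1,\dots,2wm$, each a copy of $\{0,1\}^m$. Except in the last layer, the vertex $\zeta_1\cdots\zeta_m$ has two out-neighbours in the next layer, namely $\zeta_2\cdots\zeta_m0$ and $\zeta_2\cdots\zeta_m1$. The *root* $\rho$ is the all-zero vertex of layer 0.

Let $Z$ be a vertex set containing $\rho$. A vertex of $Z$ is *stuck* if it has no out-neighbour in $Z$. The number of stuck vertices, $\mathrm{st}(Z)$, is at least 1. We regard it as a function of the binary variables that indicate which non-root vertices lie in $Z$. Its degree is at most 3.

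**Lemma 2.** *Let $0<\delta<1$ and $k=\lceil16/\delta\rceil+1$. If $d$ is an integer with $1\le d\le w/(4k)$, then $\deg_+(\mathrm{st}-\delta)>d$.*

**Proof.** Suppose that $\mathrm{st}(Z)-\delta=\sum_C a_C\,C(Z)$, where $a_C\ge0$ and $C$ ranges over the $d$-conjunctions. Note that $1/w\le d/w\le\delta/4$.

A binary string of length $2wm+m$ defines a dipath through all layers, whose vertex in layer $l$ consists of the bits $l+1,\dots,l+m$. For $h=1,\dots,2w$, let *band* $h$ consist of the layers $(h-1)m+1,\dots,hm$. The vertices of the dipath before band $h$ depend only on the first $hm$ bits. Those in layer $hm$ and beyond depend only on the remaining bits. Call the bands $w+1,\dots,2w$, and their vertices, *late*.

Choose $k$ strings independently and uniformly at random, except that the first begins with $m$ zeros, so that its dipath starts at $\rho$. Let $Z_r$ be the set of vertices on the first $r$ dipaths. The stuck vertices of $Z_r$ are the final vertices of these dipaths. Hence $\mathrm{st}(Z_k)\le k$, and $\mathrm{st}(Z_2)$ has expectation $2-1/w$.

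Let $\mathcal E_C$ be the event that $C(Z_2)=1$ and that each of the first two dipaths contains a late vertex read by $C$.

*Step 1: we show that $\sum_Ca_C\Pr[\mathcal E_C]\ge\delta/4$.* Let $\{i,j\}=\{1,2\}$. Let $\mathcal E_C^i$ be the event that $C(Z_2)=1$ and that dipath $i$ contains no late vertex read by $C$.

For each late band $h$, form a string from the first $hm$ bits of string $i$ and the remaining bits of string $j$. Let $Z^h$ consist of the vertices on its dipath and on dipath $j$. This set contains $\rho$ and has exactly one stuck vertex.

If $\mathcal E^i_C$ occurs and $C$ reads nothing in band $h$, then $Z^h$ and $Z_2$ agree on all vertices read by $C$, so $C(Z^h)=1$. This applies to at least $w-d$ of the late bands. Therefore, for every outcome,
$$(w-d)\sum_{C:\ \mathcal E^i_C\text{ occurs}}a_C\ \le\ \sum_{h\text{ late}}\big(\mathrm{st}(Z^h)-\delta\big)=w(1-\delta).$$
Taking expectations gives
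$$\sum_Ca_C\Pr[\mathcal E_C^i]\le\frac{1-\delta}{1-\delta/4}\le1-\frac{3\delta}4.$$
The event $C(Z_2)=1$ is the union of $\mathcal E_C$, $\mathcal E^1_C$ and $\mathcal E^2_C$. Hence
$$\sum_Ca_C\Pr[\mathcal E_C]\ge\Big(2-\frac1w-\delta\Big)-2\Big(1-\frac{3\delta}4\Big)=\frac\delta2-\frac1w\ge\frac\delta4.$$

*Step 2: we show that $\Pr[C(Z_k)=1]\ge\frac12\binom k2\Pr[\mathcal E_C]$ for each $C$.* Since $d<w$, there is a band $h\le w$ in which $C$ reads nothing. Write $C=C'C''$, where $C'$ reads only vertices before this band and $C''$ reads only vertices after it. Events concerning $C'$ depend on the first $hm$ bits of the strings. Events concerning $C''$ or late vertices depend on the remaining bits, which are independent and uniform in all $k$ strings. So
$$\Pr[C(Z_k)=1]=\Pr[C'(Z_k)=1]\,\Pr[C''(Z_k)=1],\qquad\Pr[\mathcal E_C]=\Pr[C'(Z_2)=1]\,\Pr[\mathcal E_{C''}].$$

A uniformly random dipath passes through a given vertex with probability $1/w$. It thus avoids any $d$ given vertices with probability at least $1-d/w$. Applying this to the dipaths $3,\dots,k$ gives
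$$\Pr[C'(Z_k)=1]\ge(1-d/w)^{k-2}\Pr[C'(Z_2)=1].$$

Next, for each pair $\{i,j\}\subseteq\{1,\dots,k\}$, consider the event that all of the following hold:

- $C''$ equals 1 on the union of the dipaths $i$ and $j$;
- each of these two dipaths contains a late vertex read by $C''$;
- no other dipath contains a vertex read by $C''$.

These $\binom k2$ events are disjoint, and each implies $C''(Z_k)=1$. By symmetry, each has probability at least $(1-d/w)^{k-2}\Pr[\mathcal E_{C''}]$. Step 2 follows, because $(1-d/w)^{2k-4}\ge1-2kd/w\ge1/2$.

Combining the two steps, we obtain the contradiction
$$k-\delta\ \ge\ \sum_Ca_C\Pr[C(Z_k)=1]\ \ge\ \frac12\binom k2\frac\delta4=\frac{k(k-1)\delta}{16}\ \ge\ k.\qquad\square$$

### 5.2 Proof of Theorem 7

*Parameters.* Take the largest $m$ for which the number $\tau=(2wm+1)w$ of vertices of $\Gamma$ is at most $t$. Put $\delta=\varepsilon/2$, let $k$ be as in Lemma 2, and put $d=\lfloor w/(4k)\rfloor$. For fixed $\varepsilon$ and large $t$, we have $d=\Omega(\sqrt{t/\log t})$.

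Let $N=\lceil2\tau/\varepsilon\rceil$, and let $b$ be the largest integer with $2+5t\,2^{3b}\le n$. If $K$ and $t_0$ are large enough, then $2^b\ge n^{1/4}$ and $b\ge c_2\log_2N$. Write $g$ for the function $g_b$ of Theorem 2.

*A matrix of large rank.* Let $\alpha$ and $\beta$ each assign a string in $\{0,1\}^b$ to every vertex of $\Gamma$. Put
$$Z(\alpha,\beta)=\{\rho\}\cup\{v:g(\alpha_v,\beta_v)=1\},\qquad M(\alpha,\beta)=\mathrm{st}(Z(\alpha,\beta))-\varepsilon.$$
The function $\mathrm{st}-\varepsilon$ is non-negative, and its mean $\kappa$ lies in $(0,\tau]$. Regard $F=(\mathrm{st}-\varepsilon)/\kappa$ as a function of $N$ variables by adding dummy ones. This does not affect degrees, and it merely repeats rows and columns of the matrix in Theorem 2.

We have $\kappa/N\le\varepsilon/2$, and adding a non-negative constant cannot increase $\deg_+$. So Lemma 2 gives
$$\deg_+(F+1/N)=\deg_+(\mathrm{st}-\varepsilon+\kappa/N)\ge\deg_+(\mathrm{st}-\delta)>d.$$
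By Theorem 2, for large $t$ the non-negative rank of $M$ is at least $2^{c_1b(d-24)}\ge n^{c_1(d-24)/4}$.

*The instance.* We create a *label* node $T=(v,\theta)$ for each vertex $v$ of $\Gamma$ and each assignment $\theta$ of strings in $\{0,1\}^b$ to $v$ and its out-neighbours. Each label $T=(v,\theta)$ has up to four *follower* nodes of its own:

- $T_0$, which precedes only $n$;
- $T_\rho$, which precedes every label of the form $(\rho,\theta')$;
- for each out-neighbour $u$ of $v$, a node $T_u$, which precedes every label $(u,\theta')$ with $\theta'_u=\theta_u$.

There are no other precedences within $V_0$. We have used at most $5\tau2^{3b}\le n-2$ nodes, and we add $1$, $n$ and enough further nodes to bring the total to $n$. All arcs are present, apart from those deleted in Section 1.

*The inequalities.* Given $\beta$, let $S_\beta$ consist of the $\tau$ labels $(v,\theta)$ in which $\theta$ is the restriction of $\beta$. No label lies in $\pi(S_\beta)$. For $T\in S_\beta$, the followers $T_\rho$ and $T_u$ lie in $\pi(S_\beta)$, whereas $T_0$ lies outside $S_\beta\cup\pi(S_\beta)$.

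*The paths.* Given $\alpha$, call the label $T=(v,\theta)$ *live* if $v=\rho$ or $g(\alpha_v,\theta_v)=1$. We choose one follower for each label, as follows. If $T$ is not live, choose $T_\rho$. If $T$ is live and $v$ has an out-neighbour $u$ with $g(\alpha_u,\theta_u)=1$, choose one such $T_u$. Otherwise choose $T_0$. The path $x^\alpha$ visits, in this order:

1. node $1$, and then all nodes of $V_0$ that are neither labels nor chosen followers;
2. the labels that are not live, each followed immediately by its chosen follower;
3. the live labels in increasing order of layer, each followed immediately by its chosen follower;
4. node $n$.

This path is feasible. Indeed, a chosen $T_\rho$ is visited in the second stage, and the labels that it must precede are live. A chosen $T_u$ is visited in the third stage, and the labels that it must precede are live and belong to the next layer.

Finally, evaluate the left-hand side of (19) for $S_\beta$ at $x^\alpha$. It counts the labels $T\in S_\beta$ whose chosen follower is $T_0$. These correspond exactly to the stuck vertices of $Z(\alpha,\beta)$. So the slack of (19) is $M(\alpha,\beta)$. By Theorem 1, the system has at least $n^{c_1(d-24)/4}-1$ inequalities. This is at least $n^{\gamma\sqrt{t/\log t}}$ for suitable $\gamma$ and $t_0$. $\square$

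## 6 MCF Formulations of the Capacitated SOP

In the capacitated SOP [12, 14], certain pairs $p\prec q$ are *requests* with weights $d_{pq}\ge0$. A request is on board between the visits to $p$ and $q$, and the total weight on board may never exceed a capacity $Q$. (Gouveia & Ruthmair [11] give further models for this problem.)

Call $s=((p_r,q_r))_{r=1}^t\in(B^-)^t$ *overloaded* if the requests $(p,q)$ with $p\preceq p_r$ for some $r$ and $q_{r'}\preceq q$ for some $r'$ have total weight greater than $Q$. All of these requests are on board whenever $f^s_a=1$ in a feasible path. We therefore obtain a valid formulation, MCF($t$)C, by adding to MCF($t$) the equations $f^s_a=0$ for all overloaded $s$, together with the capacity constraints
$$\sum_{(p,q)}d_{pq}(z^p_a-z^q_a)\le Qx_a\qquad(a\in A).$$

**Proposition 3.** *For MCF($t$)C, Theorem 4 holds with $W$-walks along which the requests having both ends in $W$ never exceed the capacity. In particular, if $V$ has width at most $t$, then the projection of MCF($t$)C is the convex hull of the feasible capacitated paths.*

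**Proof.** The walks constructed in the proof of Theorem 4 use no overloaded state. Suppose that a request $(p,q)$ with $p,q\in W$ is on board in state $s$. Choose $r$ and $r'$ such that $p$ is on $D_r$ and $q$ is on $D_{r'}$. By Step 4 of that proof, $p\preceq p_r$ and $q_{r'}\preceq q$. So all such requests together weigh at most $Q$. The last statement follows as in Corollary 1. $\square$

## 7 Conclusion

The projection theorem of Letchford & Salazar-González is the first case of a theorem that holds at every width. The resulting formulations also separate the classical inequalities into two kinds. All PCB inequalities are implied by a single polynomial-size linear formulation, whereas the predecessor and successor inequalities can require superpolynomial size.

Several questions remain. For the predecessor inequalities on sets of at most $t$ nodes, there is a gap between the upper bound $n^{O(t)}$ and the lower bound $n^{\Omega(\sqrt{t/\log t})}$. We do not know whether Theorem 7 extends to semidefinite formulations, nor which of the inequalities (13) and (17) define facets. Finally, we have carried out no computational experiments. MCF(2) is already large, so practical use would probably require generating its variables and constraints as needed, for example by column generation or Benders decomposition [6].
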